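# On the Rigidity of Convex Likelihoods in Human Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah and Zhou showed that a convex objective for crowdsourcing cannot both distinguish worker abilities and model spammers. They also showed that convexity becomes possible once spammers are dropped. We determine how far these two results can be pushed when the objective is a negative log-likelihood. For binary responses, each of their two axioms is by itself incompatible with a convex informative model, so dropping spammers does not help. This follows from a general inequality. In a convex model with $m$ responses, suppose that one worker gives every response with probability at least $\eta$. Then no worker is more than $\eta^{-25m}$ times as informative as she is. The inequality holds in every dimension without regularity assumptions, and it is sharp apart from the constant 25. It implies that every such model depends on its parameters through at most $m-1$ linear forms. We further show that $\Theta(\log(1/\delta)/\log\log(1/\delta))$ responses are necessary and sufficient for a convex model to contain both an expert and a worker within $\delta$ of a uniform spammer. With countably many responses the obstruction disappears: the Dawid–Skene model is the marginal of a convex model that has an exact spammer.

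## Introduction

A crowdsourcing system has to estimate the answers to its questions together with the abilities of its workers. The usual method, going back to Dawid and Skene (1979), is to specify a probabilistic model of the responses and maximize the likelihood. The resulting optimization problems are not convex.

Shah and Zhou (2015) explained this by two axioms. One asks the objective to distinguish abilities, and the other asks it to represent a spammer. They proved that no convex function satisfies both. They then exhibited a convex function satisfying the first, and suggested that giving up spammers may allow a reasonable model with convex inference. Their function is not the negative log-likelihood of any model, so their work leaves two questions. Does a convex *model* of ability exist without spammers? And how closely can a convex model approach a spammer, if workers may report more than one bit?

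We answer both questions. With binary responses, a convex model cannot make one worker more accurate than another on both kinds of question. With any finite set of responses, a convex model that contains one spammer contains only spammers. With $m$ responses, the closest that a convex model containing an expert can come to a uniform spammer is $m^{-\Theta(m)}$. With infinitely many responses, an exact spammer is possible.

The impossibility results apply to categorical models in general. It is classical that many models built from linear predictors have concave log-likelihoods (Wedderburn 1976; Pratt 1981). Sablica, Hornik, and Rusch (2026) recently showed that, within one family of such models, concavity singles out the logit. These works assume the linear predictors, whereas we derive them from concavity. For two responses, the qualitative statement can be seen by an elementary argument about flat level sets. We recall an argument of this kind, for functions that are both convex and log-concave, from Paninski (2004). The univariate functions that arise are the bi-log-concave functions of Dümbgen, Kolesnyk, and Wilke (2017). We know of no earlier result for general $m$, and no earlier form of the quantitative bound or the constructions.

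## Problem Setting

Each question has a parameter $x\in\mathcal X$ and each worker has a parameter $w\in\mathcal W$. The sets $\mathcal X$ and $\mathcal W$ are convex subsets of Euclidean spaces of any dimension. In the setting of Shah and Zhou, $\mathcal X=[0,1]$ is the relaxed set of true answers and $\mathcal W$ is an interval of abilities.

A worker's response lies in a set $Z$ of size $m\ge2$, which is finite unless we say otherwise. A response may include more than an answer, for instance a confidence level. A **model** is a family of positive functions $(p_z)_{z\in Z}$ on $\Theta=\mathcal X\times\mathcal W$ with $\sum_z p_z=1$. If worker $i$ gives response $Y_{ij}$ to question $j$, maximum likelihood minimizes

$$\sum_{(i,j)\text{ observed}}L(x_j,w_i;Y_{ij}),\qquad L(x,w;z)=-\log p_z(x,w).$$

This objective is convex for every data set exactly when each $L(\cdot,\cdot;z)$ is jointly convex. We then call the model **convex**. The same definitions apply to any convex parameter set $\Theta$, whether or not it is a product.

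We write

$$\mathrm{TV}(\theta,\theta')=\tfrac12\sum_z|p_z(\theta)-p_z(\theta')|.$$

Thus $\mathrm{TV}((x,w),(x',w))$ measures how well worker $w$ separates $x$ from $x'$. Logarithms are natural unless a base is shown.

## Axioms for the Model

For responses in $\{0,1\}$ and scalar parameters, the axioms of Shah and Zhou are as follows.

**Axiom 1 (Abilities).** For some $\epsilon>0$ and all $w\in(0,\epsilon)$, the difference $L(x,w;1)-L(x,0;1)$ is positive for $x\in(0,\epsilon)$ and negative for $x\in(1-\epsilon,1)$.

**Axiom 2 (Spammers).** The function $x\mapsto L(x,0;1)$ is constant.

In a general model, we call $w$ a **spammer** if the distribution $p(x,w)$ does not depend on $x$. For a binary model, Axiom 2 says that $w=0$ is a spammer. Similarly, we call a question $x$ **neutral** if $p(x,w)$ does not depend on $w$. The label symmetry $L(x,w;0)=L(1-x,w;1)$, which Shah and Zhou use in their convex example, makes $x=1/2$ neutral in any binary model.

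## Rigidity of Convex Models

Our main inequality compares opposite sides of a parallelogram in the parameter space.

**Theorem 1.** *Consider a convex model with $m$ responses on a convex set $\Theta$. Suppose that $\theta,\ \theta+v,\ \theta',\ \theta'+v\in\Theta$, and let $\eta=\min_z\min\{p_z(\theta),p_z(\theta+v)\}$. Then*

$$\mathrm{TV}(\theta',\theta'+v)\le\eta^{-25m}\,\mathrm{TV}(\theta,\theta+v).$$

The factor does not depend on the dimension, on the distance from $\theta$ to $\theta'$, or on how small the probabilities at $\theta'$ are. Taking $v=(x'-x,0)$ compares two workers on the same pair of questions. The case in which the right side vanishes determines the form of the model.

**Theorem 2.** *Every convex model with $m$ responses has the form $p(\theta)=F(T\theta)$, where $T$ is a linear map of rank at most $m-1$ and $F$ is injective on $T\Theta$. On $\mathcal X\times\mathcal W$ it therefore has the form $p(x,w)=F(Ax+Bw)$.*

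In other words, a worker can act only by translating the question.

**Corollary 3.** *In a convex model with finitely many responses:*

*(a) If one worker is a spammer, then every worker is a spammer.*

*(b) If one question is neutral, then the model does not depend on the worker.*

*(c) If $Z=\{0,1\}$, then the sign of $p_1(x,w)-p_1(x,w')$ does not depend on $x$. In particular, Axiom 1 fails.*

For binary likelihoods, then, Axiom 1 alone rules out convexity, and Axiom 2 alone rules it out unless the responses are useless. No negative log-likelihood can replace the convex example of Shah and Zhou.

## Some Examples of Existing Models

**Example 1 (Dawid–Skene model).**

Model: A worker of ability $w$ answers a binary question correctly with probability $(1+w)/2$.

Properties: Take two workers of different abilities, and one question with each true answer. The better worker says "1" more often on one question and less often on the other. By Corollary 3(c), no convex binary model reproduces even these four probabilities. This holds however the questions and workers are encoded as vectors, and however accurate the two workers are.

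**Example 2 (Multinomial logit model).**

Model: The probabilities are $p_z(x,w)\propto\exp(x_z+w_z)$, with $x,w\in\mathbb R^m$.

Properties: The model is convex and attains the rank $m-1$ in Theorem 2. Its worker parameter is a bias toward certain responses.

**Example 3 (Skipping).**

Model: Workers may skip a question, as in the interface of Shah and Zhou (2016). For $x,w\in(0,1)$, give the responses "1", "0" and "skip" the probabilities $wx$, $w(1-x)$ and $1-w$.

Properties: The model is convex, and the informativeness of a worker is proportional to $w$. Three responses therefore suffice to express a form of ability. A weak worker in this model almost always skips, however, so she does not resemble a worker who responds at random.

## If Spammers Are Modelled Approximately

Theorem 1 permits the gap between two workers to grow faster than exponentially in $m$. We now show that such gaps occur.

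In a **model with reports**, a response consists of an answer $y\in\{-1,+1\}$ and an additional report. Here $\mathcal X=[0,1]$, and $y=+1$ is the correct answer when $x=1$. We require the report to have the same distribution at $x$ and at $1-x$, so that by itself it says nothing about which answer is true.

**Theorem 4.** *For every $W\in[1/2,1)$ there is a positive integer $c$ with the following property. For all integers $\Lambda\ge4$ and $1\le J\le\Lambda$, there is a smooth convex model with reports on $[0,1]\times[0,1]$ that has $m=c(J+1)$ responses and satisfies:*

*(a) The answer has distribution $\Pr(y\mid x,w)=\frac12\big(1+y(2x-1)\mu(w)\big)$, where $\mu\ge0$ is non-decreasing and $\mu(1)=W$.*

*(b) There is a distribution $p^*$, whose entries are positive integer multiples of $1/(c(\Lambda+J))$, such that $|p_z(x,0)/p^*_z-1|\le\Lambda^{-J/2}$ for all $x$ and $z$.*

In this model, worker $0$ separates the two true answers by at most $\Lambda^{-J/2}$, worker $1$ separates them by at least $W$, and $\eta\ge1/(4c\Lambda)$. For $\Lambda\ge4c$, the ratio of the two separations is at least $W\eta^{-m/(8c)}$. Theorem 1 is therefore sharp apart from the constant in its exponent.

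Call $w$ a **$\delta$-spammer** if, for every $x$, the distribution $p(x,w)$ is within total variation $\delta$ of the uniform distribution on $Z$. Call $w$ an **expert** if $\mathrm{TV}((x,w),(x',w))\ge1/2$ for some $x,x'$.

**Corollary 5.** *As $\delta\to0$, the least number of responses in a convex model containing both an expert and a $\delta$-spammer is*

$$\Theta\!\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right).$$

## If the Set of Responses Is Infinite

The finiteness assumption in Corollary 3(a) cannot be removed.

**Theorem 6.** *For every $W\in[1/2,1)$ there is a convex model with reports on $[0,1]\times[-W,W]$, with countably many responses and each $p_z$ smooth, in which $w=0$ is a spammer and*

$$\Pr(y\mid x,w)=\tfrac12\big(1+y(2x-1)w\big).$$

The answers thus follow the Dawid–Skene model exactly. The spammer's entire response, including her report, is independent of the question.

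The report can also be encoded as the position of a slider. Divide $[0,1]$ into one interval per report, with length equal to the probability of that report for the spammer, and choose a uniform point of the reported interval. The negative log-density is still convex, and the spammer now chooses both her answer and the slider position uniformly.

Theorem 6 is consistent with the theorem of Shah and Zhou. The likelihood of the answer alone satisfies both axioms. The likelihood of each full response, in contrast, is independent of $x$ in some neighbourhood of $w=0$, and the intersection of these neighbourhoods is the single point $0$.

## Discussion

Our impossibility results use the normalization $\sum_zp_z=1$ on the whole relaxed parameter set. They do not cover penalized likelihoods, or relaxations that are normalized only at $x\in\{0,1\}$. The theorem of Shah and Zhou does cover such objectives when both axioms hold, and their example shows that Axiom 1 alone is not enough in that generality. We have also assumed that the objective is finite, that is, that all probabilities are positive.

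The models in Theorems 4 and 6 mark the limits of what can be proved impossible, and we do not propose them as descriptions of real workers. Their reports carry information about ability, and the reports must be observed for the likelihood to be convex. We have not determined the best constant in the exponent of Theorem 1.

For the design of crowdsourcing systems, the results show that deterring spammers is not enough to make a likelihood for ability convex. The interface must also offer more than two responses.

## Appendix: Proofs

We use two elementary facts about a convex model with finitely many responses.

**(F1)** *The model is continuous along every closed segment.* A finite convex function on a segment is continuous in the interior, and its limit at an endpoint is at most its value there. So the limit of $p_z$ at an endpoint is at least its value there. The limits and the values both sum to one, so they are equal.

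**(F2)** *On the segment $[\theta,\theta']$ we have $l_z\le p_z\le l_z+\mathrm{TV}(\theta,\theta')$, where $l_z=\min\{p_z(\theta),p_z(\theta')\}$.* The lower bound follows from log-concavity. The upper bound then follows from $\sum_z(p_z-l_z)=\mathrm{TV}(\theta,\theta')$.

### Proof of Theorem 1

Write $p_z(t,s)=p_z(\theta+tv+s(\theta'-\theta))$ for $(t,s)\in[0,1]^2$.

We may assume that these functions are smooth on a neighbourhood of the square. To see this, first compose them with a slight contraction toward the centre of the square. This gives a continuous convex model on a neighbourhood of the square. Then convolve with a smooth log-concave probability density of small compact support. Convolution preserves normalization, and the convolution of log-concave functions is log-concave (Prékopa 1973). By (F1), the values at the four corners change by arbitrarily little, and the claimed inequality depends continuously on these values alone. Saumard (2019) uses similar smoothing for bi-log-concave functions.

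Fix $t$. By (F2), $p_z(t,0)\ge\eta$ for all $z$. We will prove that

$$\|\partial_tp(t,1)\|_1\le e^3\eta^{-22m-1/2}\,\|\partial_tp(t,0)\|_1.\tag{1}$$

Put $\ell=-\log p_z$, $a_z=-\ell_s$ and $g_z=-\ell_t$, regarded as functions of $s$. Each $a_z$ is non-increasing. Differentiating $\sum_zp_z=1$ gives the usual identities

$$\sum_zp_za_z=0,\qquad\sum_zp_z\,(g_z^2-\ell_{tt})=0.\tag{2}$$

*Step 1: A monotonicity formula.* For a constant $\lambda>\max_za_z(s)$, define

$$E_\lambda(s)=\sum_zp_zg_z^2\,\frac{\lambda}{\lambda-a_z}.$$

By (2), $\sum_zp_z(\lambda-a_z)=\lambda>0$. The Cauchy–Schwarz inequality therefore gives

$$\|\partial_tp\|_1^2=\Big(\sum_zp_z|g_z|\Big)^2\le E_\lambda.\tag{3}$$

We next complete a square, as in the one-dimensional variance inequality of Brascamp and Lieb (1976). Suppress $z$ and put $\omega=g/(\lambda-a)$. Convexity gives $\ell_{tt}+2\omega\ell_{ts}+\omega^2\ell_{ss}\ge0$, so

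$$\begin{aligned}
\frac{d}{ds}\,\frac{pg^2}{\lambda-a}
&=p\Big(\frac{ag^2}{\lambda-a}-2\omega\ell_{ts}-\omega^2\ell_{ss}\Big)\\
&\le p\Big(\frac{\lambda g^2}{\lambda-a}-g^2+\ell_{tt}\Big).
\end{aligned}$$

Summing over $z$ and using (2), we obtain

$$E_\lambda'(s)\le\lambda E_\lambda(s).\tag{4}$$

*Step 2: Choosing $\lambda$ on each scale.* Let $\alpha(s)=\max_za_z(s)$, which is non-negative and non-increasing. Put $s_k=2^{-k}$, and for $k\ge1$ define

$$I_k=[s_k,s_{k-1}],\qquad\beta_k=s_k\big(1+\alpha(s_k)\big),\qquad\lambda_k=\frac{\beta_k+\sqrt{\beta_k}}{s_k}.$$

The sequence $\lambda_k$ increases to infinity, and $\lambda_k>\alpha$ on $I_k$. Since $I_k$ has length $s_k$, (4) gives

$$E_{\lambda_k}(s_{k-1})\le e^{\beta_k+\sqrt{\beta_k}}E_{\lambda_k}(s_k).$$

Now compare the weights $\lambda/(\lambda-a_z)$ at $s_k$ for $\lambda=\lambda_k$ and $\lambda=\lambda_{k+1}$. If $a_z\le0$, the first weight is at most the second. If $a_z>0$, then $a_z\le\beta_k/s_k$, so the first is at most $1+\sqrt{\beta_k}$ and the second is at least $1$. Hence

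$$E_{\lambda_k}(s_{k-1})\le e^{\beta_k+2\sqrt{\beta_k}}E_{\lambda_{k+1}}(s_k).$$

As $k\to\infty$,

$$E_{\lambda_{k+1}}(s_k)\to\sum_z\frac{(\partial_tp_z(t,0))^2}{p_z(t,0)}\le\eta^{-1}\|\partial_tp(t,0)\|_1^2.$$

Iterating from $k=1$ and using (3), we get

$$\|\partial_tp(t,1)\|_1^2\le\eta^{-1}e^{\Gamma}\,\|\partial_tp(t,0)\|_1^2,\qquad\Gamma=\sum_{k\ge1}\big(\beta_k+2\sqrt{\beta_k}\big).\tag{5}$$

*Step 3: Counting the scales.* Put $b_k=s_k\alpha(s_k)$, so that $\beta_k=b_k+s_k$. Since $\sum_{k\ge1}(s_k+2\sqrt{s_k})<6$ and $\sqrt b\le b+\min\{1,\sqrt b\}$,

$$\Gamma\le6+3\sum_kb_k+2\sum_k\min\{1,\sqrt{b_k}\}.\tag{6}$$

Write $a^+$ and $a^-$ for the positive and negative parts of $a$. Monotonicity of $\alpha$ gives $b_k\le2\int_{I_{k+1}}\alpha$. Each $p_z$ is unimodal in $s$, starts at $\eta$ or more, and never exceeds $1$. Therefore

$$\sum_kb_k\le2\sum_z\int_0^1a_z^+\,ds\le2m\log(1/\eta).\tag{7}$$

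For the last sum in (6), we use the fact that one probability can rise only while others fall. A response attaining $\alpha(s)$ has non-decreasing probability on $[0,s]$, so its probability at $s$ is at least $\eta$. By (2),

$$\eta\,\alpha\le\sum_zp_za_z^+=\sum_zp_za_z^-.$$

With $\zeta=\eta/2$ and $\Delta_{z,k}=\int_{I_{k+1}}p_za_z^-\,ds$, it follows that $b_k\le\sum_z\Delta_{z,k}/\zeta$. Hence

$$\min\{1,\sqrt{b_k}\}\le\sum_z\min\Big\{1,\sqrt{\Delta_{z,k}/\zeta}\Big\}.\tag{8}$$

Fix $z$ and put $D_k=\int_{I_{k+1}}a_z^-\,ds$. Since $a_z^-$ is non-decreasing, $D_k\ge2D_{k+1}$. Clearly $\Delta_{z,k}\le D_k$. If $D_{k+1}>0$, then $p_z$ decreases throughout $I_{k+1}$, and so

$$\Delta_{z,k}\le p_z(t,s_{k+1})\le e^{-D_{k+1}}\le1/D_{k+1}.$$

To sum the terms of (8) for this $z$, divide the indices $k$ into three groups.

- The indices with $D_k\le\zeta$ contribute at most $\sum_{j\ge0}2^{-j/2}<3.5$.
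- The indices with $D_{k+1}\ge1/\zeta$ contribute at most the same amount.
- Any two remaining indices $k<k'$ satisfy $1/\zeta>D_{k+1}\ge2^{k'-k-1}D_{k'}>2^{k'-k-1}\zeta$. So at most $2+2\log_2(1/\zeta)$ indices remain.

Since $\eta\le1/m\le1/2$, the total for each $z$ is at most $11+2\log_2(1/\eta)\le19\log(1/\eta)$. Now (6)–(8) give $\Gamma\le6+44m\log(1/\eta)$, and (5) gives (1).

*Step 4: Integration in $t$.* We have $2\,\mathrm{TV}(\theta',\theta'+v)\le\int_0^1\|\partial_tp(t,1)\|_1\,dt$. Each $p_z(\cdot,0)$ is unimodal, so by (F2) its total variation is at most $2\,\mathrm{TV}(\theta,\theta+v)$. Integrating (1) yields

$$\mathrm{TV}(\theta',\theta'+v)\le m\,e^3\eta^{-22m-1/2}\,\mathrm{TV}(\theta,\theta+v).$$

Finally, $m\le\eta^{-1}$, $e^3\le\eta^{-9/2}$ and $22m+6\le25m$. ∎

### Proof of Theorem 2

By passing to its affine hull, we may assume that $\Theta$ has an interior point. Let $\mathcal K$ be the set of vectors $v$ such that $p$ is constant on every segment in $\Theta$ parallel to $v$, including $v=0$.

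Suppose that $p(\theta)=p(\theta+v)$ for one $\theta$. By (F2), $p(\theta)=p(\theta+\lambda v)$ for all $\lambda\in[0,1]$. Theorem 1 transfers this equality to every translate of such a segment in $\Theta$, and longer segments can be subdivided. Thus

$$p(\theta)=p(\theta')\iff\theta-\theta'\in\mathcal K.$$

The set $\mathcal K$ is closed under scalar multiplication. If $v,v'\in\mathcal K$ and $\theta$ is interior, then $p(\theta)=p(\theta+\epsilon v)=p(\theta+\epsilon v+\epsilon v')$ for small $\epsilon>0$, so $v+v'\in\mathcal K$. Hence $\mathcal K$ is a subspace.

Let $T$ be a linear map onto $\mathbb R^r$ with kernel $\mathcal K$. Then $p=F\circ T$ with $F$ injective. The map $F$ is continuous on the open set $T(\operatorname{int}\Theta)$ and takes values in an affine space of dimension $m-1$. By invariance of domain, $r\le m-1$. ∎

### Proof of Corollary 3

Write $p(x,w)=F(Ax+Bw)$ with $F$ injective. A spammer forces $Ax$ to be constant on $\mathcal X$, which gives (a). A neutral question forces $Bw$ to be constant on $\mathcal W$, which gives (b).

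For (c), either $p$ is constant or $T\Theta$ is an interval. In the second case the coordinate $F_1$ is injective, and it is continuous by (F1), so it is strictly monotone. The sign of $p_1(x,w)-p_1(x,w')$ is then determined by $B(w-w')$. Axiom 1 requires both signs to occur for the same pair $(w,0)$. ∎

### Tools for the constructions

Both constructions assign each response a *level*. As ability grows, the levels start to depend on the question one after another. A level that is starting needs extra curvature in the question parameter, and it obtains this by exchanging probability with a level that has already started. The following lemma treats the two sides of this exchange.

**Lemma 7.** *Let $h(\xi,u)=1+\xi P(u)+\xi^2R(u)$, for $|\xi|\le1$ and $u$ in an interval. Suppose that $h\ge1/H$, and that $P$, $R$ and their first two derivatives are bounded by $H$ in absolute value. Suppose also that at each $u$, either*

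*(i) $P'^2+R'^2\le-HR$, or*

*(ii) $1/2\le|P|\le1$ and $|R|\le1/32$.*

*Then $\nabla^2(-\log h)+\operatorname{diag}(0,K)$ is positive semidefinite for some $K$ depending only on $H$.*

*Proof.* In case (i), $-h_{\xi\xi}=-2R\ge0$ and

$$h_{\xi u}^2=(P'+2\xi R')^2\le5(P'^2+R'^2)\le\tfrac{5H}{2}\,(-h_{\xi\xi}).$$

Since $|h_{uu}|\le2H$, the matrix $-\nabla^2h+\operatorname{diag}(0,9H/2)$ is positive semidefinite. The claim follows from $\nabla^2(-\log h)\succeq-\nabla^2h/h$ and $h\ge1/H$.

In case (ii), $h\le3$ and

$$h^2\,\partial_\xi^2(-\log h)=P^2+2\xi PR+2\xi^2R^2-2R\ge P^2-4|R|\ge\tfrac18.$$

So the $\xi\xi$ entry of the Hessian is at least $1/72$. The other entries are bounded in terms of $H$, and a large enough $K$ makes the determinant non-negative. ∎

The remaining deficit lies in the ability direction alone, and we remove it by appending coins to the report. Given a scalar parameter $s$, a *coin at scale $\tau$* is an independent sign $\sigma=\pm1$ with probability $e^{\sigma s/\tau}/(2\cosh(s/\tau))$. It is fair at $s=0$. Whatever its outcome, it adds

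$$\tau^{-2}\cosh^{-2}(s/\tau)\tag{9}$$

to the second derivative in $s$ of the negative log-likelihood.

Given $W\in[1/2,1)$, put $V=(1+W)/2$ and $\kappa=(1-V)/256$. We fix three smooth functions.

- The function $\psi$ is odd, non-decreasing, and concave on $[0,\infty)$. It satisfies $\psi(u)=u$ on $[0,W]$ and $\psi(u)=V$ on $[1,\infty)$.
- The function $G(u)=2\psi(u/2)-\psi(u)$ is then odd and non-decreasing. It vanishes for $|u|\le1/2$ and equals $V$ for $u\ge2$.
- The function $\rho$ is the square of a smooth even function with values in $[0,1]$. It equals $1$ for $1/2\le|u|\le2$ and vanishes unless $1/4<|u|<4$.

Because $\rho$ is a square and equals $1$ on the support of $G'$, the sum $G'^2+\rho'^2$ is at most a constant multiple of $\rho$. So the pair $(P,R)=(G,-\kappa\rho)$ satisfies (i), with $H$ depending only on $W$.

From now on, $t=2x-1\in[-1,1]$.

### Proof of Theorem 4

*Construction.* We first define a model for an ability parameter $s\ge0$. Put $M=\Lambda+J$. The levels are $n=\Lambda,\dots,M$. Set

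$$\tau_n=(8\Lambda)^n,\qquad u_n=s/\tau_n,\qquad\varepsilon_n=\Lambda^{-(M-n)/2}.$$

Fix a smooth convex function $\varphi$ that vanishes on $(-\infty,4]$ and equals $u-5$ on $[6,\infty)$. For $\Lambda\le n<M$, define

$$S_n=\frac n{n+1}\,e^{-\varphi(u_n)/\Lambda},\qquad G_{n+1}=G(u_n),\qquad r_n=\frac{\kappa\,\varepsilon_{n+1}^2\,\rho(u_n)}{M}.$$

Also put $S_{\Lambda-1}=r_{\Lambda-1}=r_M=0$ and $G_\Lambda=V$. The weights

$$\pi_n=(1-S_{n-1})\prod_{j=n}^{M-1}S_j$$

are positive and sum to one. Give answer $y$ and level $n$ the probability

$$q_{y,n}(t,s)=\tfrac12\Big[\pi_n\big(1+yt\varepsilon_nG_n\big)+t^2(r_n-r_{n-1})\Big].$$

These functions are smooth and sum to one. The distribution of the level depends on $t$ only through $t^2$.

*Positivity and convexity.* Fix $y$ and $n$, and put $\xi=yt\varepsilon_n$. We consider three ranges of $s$. In each of them, the factor involving $\xi$ is at least $1-V-\kappa>0$.

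First suppose that $n>\Lambda$ and $u:=u_{n-1}\le6$. Then $u_j<1/4$ for all $j\ge n$. Hence $r_n=0$ and $\pi_n=\nu(u)/M$, where

$$\nu(u)=n-(n-1)e^{-\varphi(u)/\Lambda}\ge1.$$

Since $\nu=1$ on the support of $\rho$,

$$q_{y,n}=\frac{\nu(u)}{2M}\big(1+\xi G(u)-\kappa\xi^2\rho(u)\big).$$

Case (i) of Lemma 7 applies to the last factor. Moreover, $n\le2\Lambda$ gives $(-\log\nu)''\ge-\nu''/\nu\ge-2\max\varphi''$.

Next suppose that $n<M$ and $u:=u_n\in[1/4,4]$. Then $u_{n-1}=8\Lambda u\ge8$, so $G_n=V$ and $r_{n-1}=0$. We also have $\pi_n=(n/M)(1-S_{n-1})$. Here either $S_{n-1}=0$ or

$$S_{n-1}=\frac{n-1}{n}\,e^{5/\Lambda-8u}\le e^{-3/4}<\tfrac12.$$

Thus $\pi_n$ is concave on this range, and

$$q_{y,n}=\frac{\pi_n}2\big(1+\xi V+\xi^2R(u)\big),\qquad R(u)=\frac{\kappa\Lambda\,\rho(u)}{n(1-S_{n-1})}\in[0,2\kappa].$$

The first two derivatives of $R$ in $u$ are bounded independently of $n$, $\Lambda$ and $J$. Case (ii) of Lemma 7 applies to the last factor.

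For all other $s$, we have $q_{y,n}=\pi_n(1+\xi V)/2$. Each $S_j$ with $j\ge n$ is log-concave. The factor $1-S_{n-1}$ is concave here, because either $n=\Lambda$ or $\varphi(u_{n-1})$ is affine in $s$. So the Hessian of $-\log q_{y,n}$ is positive semidefinite.

It follows that there is a constant $K$, depending only on $W$, such that in the coordinates $(t,s)$,

$$\nabla^2(-\log q_{y,n})\succeq-K\operatorname{diag}\Big(0,\ \tau_{n-1}^{-2}\mathbf 1\{u_{n-1}\le6\}+\tau_n^{-2}\mathbf 1\{u_n\le6\}\Big).$$

Choose an integer $N\ge K\cosh^26$. At level $n$, let the report consist of $n$, together with $N$ coins at scale $\tau_{n-1}$ and $N$ coins at scale $\tau_n$. By (9), the resulting model is convex. It has $c(J+1)$ responses, where $c=2\cdot4^N$.

*Property (a).* The answer has distribution $\frac12(1+yt\mu_M)$, where $\mu_M=\sum_n\pi_n\varepsilon_nG_n$. This quantity is given by the recursion

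$$\mu_\Lambda=\varepsilon_\Lambda V,\qquad\mu_{n+1}=S_n\mu_n+(1-S_n)\varepsilon_{n+1}G_{n+1}.$$

By induction, $0\le\mu_n\le\varepsilon_nV$. Differentiating in $s$ gives

$$\mu_{n+1}'=S_n\mu_n'+(1-S_n)\varepsilon_{n+1}G_{n+1}'+S_n'\,(\mu_n-\varepsilon_{n+1}G_{n+1}).$$

We have $S_n'\le0$, and $S_n'\ne0$ only where $G_{n+1}=V$. The last term is therefore non-negative, and every $\mu_n$ is non-decreasing by induction. Finally, $\mu_M(0)<1/2\le W$, and $\mu_M(s)\to V>W$ as $s\to\infty$. Choose $s^*$ with $\mu_M(s^*)=W$, and put $s=s^*w$ and $\mu(w)=\mu_M(s^*w)$.

*Property (b).* We have $\pi_\Lambda(0)=\Lambda/M$ and $\pi_n(0)=1/M$ for $n>\Lambda$. For a response $z$ at level $n$, put $p_z^*=\pi_n(0)/c$. Then

$$p_z(x,0)=p_z^*\big(1+ytV\Lambda^{-J/2}\,\mathbf 1\{n=\Lambda\}\big),$$

which proves (b). ∎

### Proof of Corollary 5

For the lower bound, suppose first that $\delta\le1/(2m)$. A $\delta$-spammer then gives every response with probability at least $1/(2m)$, and she separates any two questions by at most $2\delta$. Theorem 1 gives $1/2\le(2m)^{25m}\cdot2\delta$. So $\delta\ge\frac14(2m)^{-25m}$, and this also holds when $\delta>1/(2m)$.

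For the upper bound, apply Theorem 4 with $W=1/2$ and $J=\Lambda$. Split each response $z$ into $2c\Lambda p_z^*$ equally likely copies, which preserves convexity. The new model has $2c\Lambda$ responses, worker $1$ is an expert, and worker $0$ is a $\Lambda^{-\Lambda/2}$-spammer. Take the least $\Lambda\ge4$ with $\Lambda^{-\Lambda/2}\le\delta$. ∎

### Proof of Theorem 6

The levels are now $n=1,2,\dots$. Put

$$R_n(u)=-\kappa\rho(u)+8\kappa\,\rho(u/8)\,\mathbf 1\{n\ge4\},$$

and give answer $y$ and level $n$ the probability

$$q_{y,n}(t,w)=2^{-n-1}\big(1+yt\,G(2^nw)+t^2R_n(2^nw)\big).$$

The factor in parentheses is at least $1-V-\kappa>0$.

In the absolutely convergent sum $\sum_n2^{-n}R_n(2^nw)$, the negative term of level $n$ cancels the positive term of level $n+3$. So this sum is zero. For $|w|\le W$, telescoping gives

$$\sum_{n\ge1}2^{-n}G(2^nw)=\sum_{n\ge1}\Big(2^{-(n-1)}\psi(2^{n-1}w)-2^{-n}\psi(2^nw)\Big)=\psi(w)=w.$$

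Hence $\sum_nq_{y,n}=\frac12(1+ytw)$. This proves normalization and gives the required distribution of the answer. The distribution of the level again depends on $t$ only through $t^2$.

Put $\xi=yt$ and $u=2^nw$. The pair $(G,R_n)$ satisfies case (i) of Lemma 7 for $|u|\le2$ and case (ii) for $|u|\ge2$, with $H$ independent of $n$. For $|u|\ge32$, the function $q_{y,n}=2^{-n-1}(1\pm\xi V)$ is already log-concave. Thus, in the coordinates $(t,w)$,

$$\nabla^2(-\log q_{y,n})\succeq-K\operatorname{diag}\big(0,\ 4^n\,\mathbf 1\{|2^nw|\le32\}\big).$$

Choose an integer $N\ge K\cosh^232$. At level $n$, let the report consist of $n$ together with $N$ coins at scale $2^{-n}$, taking $s=w$. By (9), the model is convex.

At $w=0$ we have $G(0)=R_n(0)=0$, and the coins are fair. Every response at level $n$ then has probability $2^{-n-1-N}$, whatever the value of $x$. So $w=0$ is a spammer. ∎
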